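# The Sharp Number of Machines for Distributed Learning of Conditional Quantiles in a Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the average of $m$ Tikhonov-regularized quantile estimators in a reproducing kernel Hilbert space (RKHS), each computed from $N/m$ observations. Let $\alpha>1$ be the capacity exponent, $r\in[0,1/2]$ the source exponent, and $\beta=(2r+1)\alpha$. We show that the average attains the minimax rate if $m=O(N^{\beta/(2\beta+2)})$, and that it agrees with the full-sample estimator to first order if $m=o(N^{\beta/(2\beta+2)})$. Neither condition can be relaxed, even by a logarithmic factor. We also determine the worst-case rate of the optimally tuned average for every $m$. The proof uses an exact representation of the quantile estimator through conditional expectations of Wilcoxon scores.

## 1 Introduction

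The simplest way to learn from data held on several machines is to fit a model on each and average the fits. Averaging reduces variance but not bias, so the main theoretical question is how many machines can be used before the bias dominates. For kernel ridge regression, whose solution is explicit, this question was studied by Zhang et al. (2015) and Lin et al. (2017), among others.

For quantile regression in an RKHS, Lian (2022) obtained the optimal rate under the condition

$$m\lesssim N^{\min\left\{\frac{\beta-(8r+2)+(2r+1)/\alpha}{2\beta+2},\ \frac{2\alpha r}{\beta+1}\right\}}.\tag{1}$$

The exponent is zero when $r=0$ and can be negative for small $\alpha$, and that paper left the full range $\alpha>1$ open. Lian and Guo (2026) extended its method of quadratic approximation to a class of convex losses. For series estimators with a locally supported basis, Volgushev et al. (2019) bounded the expectation of the Bahadur remainder, a strategy we also follow. For splines of dimension $D$ they proved a pointwise oracle property when $m=o(\min\{\sqrt{N/D}/\log^2N,\ N/(D^2\log^{10}N)\})$, and they also gave lower bounds. Their argument uses a band structure that a general kernel lacks. Wang et al. (2024) and Chang et al. (2026) study different estimators, based on random features and further communication.

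We show that the correct exponent in (1) is $\beta/(2\beta+2)$, for all $\alpha>1$ and $r\in[0,1/2]$. This is strictly larger in every case and holds under fewer assumptions. Matching lower bounds show that no other analysis of this estimator can improve it under these assumptions.

The starting point is the observation of Koenker and Bassett (1978) that a quantile fit does not change when a response moves without crossing it. It follows that the responses are independent given the fit and the residual signs. This fact is implicit in the classical finite-sample density of regression quantiles, and it parallels the Markov property of convex hulls used by Baldin and Reiß (2016). We derive from it an exact representation of the estimator and an exponential inequality for the interpolated points. The number of these points was identified as the degrees of freedom of the fit by Li et al. (2007). Section 2 gives the results and their proofs, Section 3 compares exponents, and Section 4 concludes. The lemmas are proved in the Appendix.

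## 2 Distributed quantile estimation in the RKHS

Fix $\tau\in(0,1)$. We observe $N=nm$ independent copies of $(x,y)$, where $x$ has law $\rho_X$ on an arbitrary measurable space. The error $e=y-f_0(x)$ has conditional distribution function $F(\cdot|x)$, with $F(0|x)=\tau$. Let $\mathcal H$ be a separable RKHS of bounded measurable functions with kernel $K$, and let $\|\cdot\|$ be the norm of $L^2(\rho_X)$. From its own $n$ observations, machine $j$ computes

$$\widehat f_j=\arg\min_{f\in\mathcal H}\frac1n\sum_{i=1}^n\rho_\tau(y_i-f(x_i))+\lambda\|f\|_{\mathcal H}^2,\qquad \rho_\tau(t)=t(\tau-\mathbf 1\{t\le0\}).$$

The distributed estimator is $\bar f=m^{-1}\sum_j\widehat f_j$. The central estimator $\widehat f$ uses all $N$ observations and the same $\lambda$.

Define $\mathcal L$ on $\mathcal H$ by $\langle\mathcal Lu,v\rangle_{\mathcal H}=E[u(x)v(x)]$, with eigenvalues $s_1\ge s_2\ge\cdots$. We assume the following.

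**(A1)** $f_0=\mathcal L^rg$ with $r\in[0,1/2]$ and $\|g\|_{\mathcal H}\le C$.

**(A2)** For some $\alpha>1$, $\|f\|_\infty\le C\|f\|^{1-1/\alpha}\|f\|_{\mathcal H}^{1/\alpha}$ for all $f\in\mathcal H$.

**(A3)** $F(\cdot|x)$ is continuous, and $|F(t|x)-\tau-w(x)t|\le Ct^2$ for all $t,x$, where $0<c\le w(x)\le C$.

These follow from the assumptions of Theorem 2 in Lian (2022), with $w(x)$ the conditional density of $e$ at zero. The entropy condition imposed there is not needed. Note that (A2) implies $\|f\|_\infty\le C\|f\|_{\mathcal H}$.

Put

$$\beta=(2r+1)\alpha,\quad \delta_N=N^{-\frac{\beta}{2\beta+2}},\quad D=\lambda^{-1/\alpha},\quad B=\|g\|_{\mathcal H}\lambda^{r+1/2},\quad \omega=\sqrt{D/n},\quad \ell=\log n.$$

When $s_j\asymp j^{-\alpha}$, the minimax rate is $\delta_N$, already for Gaussian errors (Fischer and Steinwart, 2020). We analyze one machine under the condition that, for some fixed $\eta>0$,

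$$n^\eta\le D\le n^{2/3-\eta}.\tag{2}$$

Since $B\le CD^{-\beta/2}$ and $\beta>1$, this implies that

$$D^{1/4}\omega\ \text{ and }\ \sqrt D\,B\ \text{ tend to zero polynomially fast in } n.\tag{3}$$

Constants $c,C$, terms $o(\cdot)$ as $n\to\infty$, and the meaning of "large $n$" depend only on $\tau,\alpha,r,\eta$ and the constants in the hypotheses.

Let $\epsilon_i=\tau-\mathbf 1\{e_i\le0\}$, and define $\mathcal L_w$ by $\langle\mathcal L_wu,v\rangle_{\mathcal H}=E[w(x)u(x)v(x)]$. As in Lian (2022), we compare $\widehat f_j$ with its linearization

$$\widetilde f_j=f_0+(\mathcal L_w+2\lambda)^{-1}\Big(\frac1n\sum_i\epsilon_iK(x_i,\cdot)-2\lambda f_0\Big).$$

**Theorem 1** *Under (A1)–(A3) and (2), for large $n$,*

$$\|E(\widehat f_1-\widetilde f_1)\|\le C\frac Dn+o(B),\qquad E\|\widehat f_1-\widetilde f_1\|^2=o\Big(\frac Dn+B^2\Big).$$

We first state four lemmas. Fix the design $x_1,\dots,x_n$, and write $E_x$ and $P_x$ for conditional expectation and probability. For $\mu\ge\lambda$, let $\Delta=\Delta^\mu$ minimize over $v\in\mathcal H$

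$$\frac1n\sum_i\rho_\tau(e_i-v(x_i))+\mu\|v\|_{\mathcal H}^2+2\lambda\langle f_0,v\rangle_{\mathcal H}.\tag{4}$$

Thus $\Delta^\lambda=\widehat f_1-f_0$. Larger values of $\mu$ are used only in a continuity argument. Write

$$\Delta_i=\Delta(x_i),\quad w_i=w(x_i),\quad U_i=F(e_i|x_i),\quad p_i=F(\Delta_i|x_i),\quad q_i=p_i-\tau.$$

The $U_i$ are independent and uniform on $[0,1]$. By (A3), $|q_i|\le C|\Delta_i|$ and $|q_i-w_i\Delta_i|\le C\Delta_i^2$.

Let $\sigma_i=\operatorname{sign}(e_i-\Delta_i)\in\{-1,0,1\}$, and let $I=\{i:\sigma_i=0\}$ be the set of interpolated points. The optimality condition for (4) is

$$\frac1n\sum_ia_iv(x_i)=2\langle\mu\Delta+\lambda f_0,v\rangle_{\mathcal H}\quad\text{for all }v\in\mathcal H,\tag{5}$$

where $a_i\in[\tau-1,\tau]$, and $a_i=\tau-\mathbf 1\{\sigma_i=-1\}$ for $i\notin I$. Let $\mathcal G$ be the $\sigma$-field generated by $\Delta,\sigma_1,\dots,\sigma_n$. The first two lemmas hold for every design and every $\lambda>0$.

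**Lemma 1** *Given $\mathcal G$, the errors $e_1,\dots,e_n$ are independent. The variable $U_i$ is uniform on $(p_i,1)$ if $\sigma_i=1$, is uniform on $(0,p_i)$ if $\sigma_i=-1$, and equals $p_i$ if $i\in I$.*

In these three cases, $z_i:=E_x[2U_i-1\mid\mathcal G]$ equals $p_i$, $p_i-1$ and $2p_i-1$, respectively. Both $z_i$ and $a_i+q_i$ lie in $[p_i-1,p_i]$, and they coincide outside $I$. Hence

$$|a_i+q_i-z_i|\le\mathbf 1\{i\in I\},\qquad E_xz_i=0.\tag{6}$$

**Lemma 2** *Let $\nu=\tau(1-\tau)$, $\theta=\nu/4$ and $Y_i=\theta\mathbf 1\{i\in I\}-\epsilon_iq_i-(4+2/\nu)q_i^2$. For every fixed $A\subset\{1,\dots,n\}$,*

$$E_x\exp\Big(\theta\sum_{i\in A}Y_i\Big)\le1.$$

*In particular, $E_xY_i\le0$.*

Next introduce the inner products

$$\langle u,v\rangle_\mu=\frac1n\sum_iw_iu(x_i)v(x_i)+2\mu\langle u,v\rangle_{\mathcal H},\qquad \langle u,v\rangle_*=\langle(\mathcal L_w+2\lambda)u,v\rangle_{\mathcal H}.$$

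They satisfy

$$\|v\|_\infty^2\le CD\|v\|_*^2,\qquad \lambda|\langle f_0,v\rangle_{\mathcal H}|\le CB\|v\|_*.\tag{7}$$

The first bound follows from (A2) and Young's inequality. The second follows from (A1) and $\lambda^{1-2r}\mathcal L^{2r}\preceq\lambda+\mathcal L$, as in Lian (2022).

Define $k_i$ and $b$ by $\langle k_i,v\rangle_\mu=v(x_i)$ and $\langle b,v\rangle_\mu=-2\lambda\langle f_0,v\rangle_{\mathcal H}$. Then (5) and (6) give the exact representation

$$\Delta=b+\frac1n\sum_i(w_i\Delta_i+a_i)k_i=b+\zeta+R,\tag{8}$$

where

$$\zeta=E_x[\zeta_0\mid\mathcal G],\qquad \zeta_0=\frac1n\sum_i(2U_i-1)k_i,$$

$$R=\frac1n\sum_i(w_i\Delta_i-q_i)k_i+\frac1n\sum_{i\in I}(a_i+q_i-z_i)k_i.$$

Let $|v|_p=(n^{-1}\sum_i|v(x_i)|^p)^{1/p}$ and $|v|_\infty=\max_i|v(x_i)|$. The next two lemmas assume (2) and large $n$.

**Lemma 3** *With probability at least $1-2e^{-\ell^2}$ the design is regular, meaning that*

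$$|\langle u,v\rangle_\lambda-\langle u,v\rangle_*|\le\kappa\|u\|_*\|v\|_*\quad\text{for all }u,v,\qquad \kappa:=C\ell^{3/2}\omega.$$

*For a regular design the following hold, uniformly in $\mu\ge\lambda$.*

*(a) $\|v\|+|v|_2+D^{-1/4}|v|_4+D^{-1/2}\|v\|_\infty\le C\|v\|_\mu$.*

*(b) $\|b\|_\mu\le CB$, $\|k_i\|_\mu^2\le CD$, and $\|n^{-1}\sum_it_ik_i\|_\mu^2\le Cn^{-1}\sum_it_i^2$ for real $t_i$.*

*(c) Let the $t_i$ be independent, centered and bounded by a constant. For fixed $A$ and $s>0$, with probability at least $1-e^{-s}$,*

$$\Big\|\frac1n\sum_{i\in A}t_ik_i\Big\|_\mu\le C\Big(\frac{\sqrt{D|A|}}n+\sqrt{\frac sn}\Big).$$

*(d) If the functions $\varphi_i$ are $L$-Lipschitz and vanish at zero, then*

$$E_x\sup_{\|v\|_\mu\le\varrho}\Big|\frac1n\sum_i\epsilon_i\varphi_i(v(x_i))\Big|\le CL\varrho\,\omega.$$

**Lemma 4** *Let the design be regular and $\mu=\lambda$. Then $E_x|\zeta|_4^4\le C\omega^4$. With $P_x$-probability at least $1-n^Ce^{-\ell^2}$,*

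$$\|\zeta\|_\lambda\le C\omega,\qquad |\zeta|_\infty\le C\ell\omega,\qquad \|R\|_\lambda\le C\ell^3(\omega^2+\sqrt DB^2).$$

**Sketch of Proof of Theorem 1.** The term $\zeta$ in (8) has mean exactly zero, so the only bias beyond $b$ comes from $R$. We bound $E_xR$ by duality and Lemma 2, which removes the logarithms in Lemma 4. A further use of conditional independence replaces $\zeta$ by the usual linear term.

**Proof of Theorem 1.** Taking $v=\Delta$ in (5) gives $\|\Delta\|_{\mathcal H}\le C/\mu\le Cn^\alpha$. All variables below are therefore bounded by a power of $n$. Since $\omega^2\ge1/n$, events of probability $n^Ce^{-\ell^2}$ can be neglected in their expectations.

Fix a regular design and take $\mu=\lambda$. By (3), (8) and Lemma 3, on the event of Lemma 4,

$$\|R\|_\lambda=o(\omega+B),\qquad \|\Delta\|_\lambda\le C(\omega+B),\qquad |\Delta|_\infty\le h,\tag{9}$$

where $h=C(\ell\omega+\sqrt DB+\ell^3\sqrt D\omega^2)=o(1)$. Also $|\Delta|_4\le|\zeta|_4+CD^{1/4}(B+\|R\|_\lambda)$, so

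$$E_x|\Delta|_4^2\le C(\omega^2+\sqrt DB^2).\tag{10}$$

*The mean.* Fix $u$ with $\|u\|_\lambda\le1$. By (6) and the Cauchy–Schwarz inequality,

$$|E_x\langle R,u\rangle_\lambda|\le CE_x|\Delta|_4^2+\frac1n\sum_i|u(x_i)|P_x(i\in I).$$

Lemma 2 gives $P_x(i\in I)\le\theta^{-1}E_x[\epsilon_iw_i\Delta_i]+CE_x\Delta_i^2$. The last sum is thus at most

$$\theta^{-1}E_x\Big\langle\frac1n\sum_i|u(x_i)|w_i\epsilon_ik_i,\ \Delta\Big\rangle_\lambda+CE_x|\Delta|_4^2.$$

The first argument of the inner product is a sum of independent centered terms. Its second moment is at most $C\omega^2|u|_2^2\le C\omega^2$. By (9) and (10),

$$\|E_xR\|_\lambda\le C(\omega^2+\omega B+\sqrt DB^2)\le C\omega^2+o(B).\tag{11}$$

*The second moment.* Let $\xi=n^{-1}\sum_i\epsilon_ik_i$ and $T=\Delta-b-\xi=R+\zeta-\xi$. We claim that

$$E_x\|T\|_\lambda^2=E_x\langle T,\Delta\rangle_\lambda-E_x\langle T,b+\xi\rangle_\lambda=o(\omega^2+B^2).\tag{12}$$

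By (8), $\langle T,\Delta\rangle_\lambda=n^{-1}\sum_i[w_i\Delta_i^2-(\epsilon_i-a_i)\Delta_i]$. The product $(\epsilon_i-a_i)\Delta_i$ is nonnegative, and it equals $|\Delta_i|$ when $e_i$ lies strictly between $0$ and $\Delta_i$. By Lemma 1, the probability of this event given $\mathcal G$ is

$$\mathbf 1\{\sigma_i=-1\}\frac{q_i}{p_i}\ge(\tau-\epsilon_i)\frac{q_i}{p_i}\qquad\text{if }\Delta_i>0,$$

$$\mathbf 1\{\sigma_i=1\}\frac{|q_i|}{1-p_i}\ge(1-\tau+\epsilon_i)\frac{|q_i|}{1-p_i}\qquad\text{if }\Delta_i<0.$$

The two fractions are at least $w_i|\Delta_i|/\tau-C\Delta_i^2$ and $w_i|\Delta_i|/(1-\tau)-C\Delta_i^2$, respectively. With $\varphi_i(t)=w_i\{t_+^2/\tau-t_-^2/(1-\tau)\}$, it follows that

$$E_x\langle T,\Delta\rangle_\lambda\le E_x\frac1n\sum_i\big[\epsilon_i\varphi_i(\Delta_i)+C|\Delta_i|^3\big]=o(\omega^2+B^2).$$

The last step uses (9) and Lemma 3(d), applied to $\varphi_i$ with its argument clipped to $[-h,h]$. This clipped function is $Ch$-Lipschitz.

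For the other term in (12), we have $E_x\langle R,b+\xi\rangle_\lambda=o(\omega^2+B^2)$ by (9), and $E_x\langle\zeta-\xi,b\rangle_\lambda=0$. Since $E_x\epsilon_i^2=\nu=E_x[(2U_i-1)\epsilon_i]$,

$$E_x\langle\xi-\zeta,\xi\rangle_\lambda=E_x\langle\zeta_0-\zeta,\xi\rangle_\lambda=\frac1{n^2}\sum_i\|k_i\|_\lambda^2\,E_x[(\epsilon_i-z_i)\epsilon_i].$$

Here the off-diagonal terms vanish by independence given $\mathcal G$. If $|e_i|>|\Delta_i|$, then $z_i=\epsilon_i+q_i$. As $P_x(|e_i|\le h)\le Ch$, we get $E_x|\epsilon_i-z_i|=o(1)$ uniformly in $i$. The last display is therefore $o(\omega^2)$, and (12) follows.

*Passing to $\widetilde f_1$.* We have $\widetilde f_1-f_0=b_*+\xi_*$, where $b_*$ and $\xi_*$ represent in $\langle\cdot,\cdot\rangle_*$ the functionals that $b$ and $\xi$ represent in $\langle\cdot,\cdot\rangle_\lambda$. Regularity gives $\|b-b_*\|_*\le\kappa\|b\|_*$ and $\|\xi-\xi_*\|_*\le\kappa\|\xi\|_*$. Now

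$$\widehat f_1-\widetilde f_1=T+(b-b_*)+(\xi-\xi_*),\qquad E_xT=E_xR,\qquad E_x\xi=E_x\xi_*=0.$$

Since $\kappa=o(1)$, both assertions follow from (11) and (12) after averaging over the design. $\square$

We can now state the main result.

**Theorem 2** *Assume (A1)–(A3), with any $\alpha>1$ and $r\in[0,1/2]$.*

*(i) For all $m,n\ge1$, the choice $\lambda\asymp\max\{N^{-\alpha/(\beta+1)},n^{-2\alpha/(\beta+2)}\}$ gives*

$$E\|\bar f-f_0\|^2\le C\big(N^{-\frac\beta{\beta+1}}+n^{-\frac{2\beta}{\beta+2}}\big).$$

*(ii) If $\lambda\asymp N^{-\alpha/(\beta+1)}$ and $m\lesssim N^{\beta/(2\beta+2)}$, then $E\|\bar f-f_0\|^2\le C\delta_N^2$.*

*(iii) If in addition $m=o(N^{\beta/(2\beta+2)})$, then $E\|\bar f-\widehat f\|^2=o(\delta_N^2)$.*

**Remark 1** *Part (ii) concerns the same estimator and the same $\lambda$ as Theorem 2 of Lian (2022). Its exponent exceeds that of (1) by more than $(6r+1)/(2\beta+2)$. By part (iii), the distributed and central risks differ by $o(\delta_N^2)$ below the threshold, so even the leading constant is preserved.*

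**Proof of Theorem 2.** In (i) we have $D\asymp\min\{N^{1/(\beta+1)},n^{2/(\beta+2)}\}$, so $n^{1/(\beta+1)}\lesssim D\lesssim n^{2/(\beta+2)}$. Because $\beta>1$, condition (2) holds for some $\eta$ and all large $n$. For bounded $n$, the claim follows from $\|\widehat f_j-f_0\|_{\mathcal H}\le C/\lambda$.

The average $\widetilde f=m^{-1}\sum_j\widetilde f_j$ is the linearization computed from the full sample. By (7), $E\|\widetilde f-f_0\|^2\le C(B^2+D/N)$. The differences $\widehat f_j-\widetilde f_j$ are i.i.d., so Theorem 1 gives

$$E\|\bar f-\widetilde f\|^2\le\|E(\widehat f_1-\widetilde f_1)\|^2+\frac1mE\|\widehat f_1-\widetilde f_1\|^2\le C\frac{D^2}{n^2}+o\Big(B^2+\frac DN\Big).\tag{13}$$

The risk is thus at most $C(D^{-\beta}+D/N+D^2/n^2)$, which proves (i).

The condition $m\lesssim N^{\beta/(2\beta+2)}$ is equivalent to $N^{1/(\beta+1)}\lesssim n^{2/(\beta+2)}$, so (ii) is a special case of (i). In that case the right side of (13) is at most $Cm^2\delta_N^4+o(\delta_N^2)$. Applying this to $\bar f$, and with one machine to $\widehat f$, proves (iii). $\square$

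The next result shows that the bias $D/n$ actually occurs for every kernel of exact capacity $\alpha$, including the Sobolev kernels under a uniform design.

**Theorem 3** *Fix $K$ and $\rho_X$ satisfying (A2) and $s_j\ge cj^{-\alpha}$, and let $f_0=0$. There is a fixed error law satisfying (A3), whose conditional densities and their derivatives are uniformly bounded, such that under (2) and for large $n$,*

$$\|E\bar f-f_0\|\ge cD/n.$$

*In particular, let $\lambda\asymp N^{-\alpha/(\beta+1)}$ and $m\le N^a$, where $\frac{\beta}{2\beta+2}<a<\frac{2\beta-1}{2\beta+2}$. If $m\delta_N\to\infty$, then $\|\bar f-f_0\|/\delta_N\to\infty$ in probability. If $m\delta_N\asymp1$, then $E\|\bar f-\widehat f\|^2\ge c\delta_N^2$ for large $N$.*

Both lower bounds use skewed errors. For $M\ge1$, choose a smooth, compactly supported density $\gamma_M\le3$ with the following properties:

- It equals $1-2Mt$ near $t=0$.
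- On $[0,\infty)$ it is at most $1$ and has mass $1-\tau$.
- It vanishes below $-\tau/2$. On $[-\tau/4,0]$ it is at least $1$ and has mass $\tau/2$.

Such a density exists, since the required average height on each half of $[-\tau/2,0]$ is $2$. Its distribution function is $\tau+t-\chi(t)$, where $\chi(t)=\int_0^t(1-\gamma_M)$. The function $\chi$ equals $Mt^2$ near zero, is nonnegative on $[-\tau/2,\infty)$, and is nondecreasing on $[0,\infty)$.

**Proof of Theorem 3.** Choose $u\in\mathcal H$ with $u(x)\ne0$ for almost every $x$ such that $K(x,x)>0$. By Fubini's theorem, almost every $\sum_j2^{-j}t_j\psi_j$ has this property, where $(\psi_j)$ is an orthonormal basis of $\mathcal H$ and the $t_j$ are independent and uniform on $[0,1]$.

Where $u(x)\ge0$, let $e$ have density $\gamma_M$. Elsewhere, let $-e$ have the corresponding density for the level $1-\tau$. Then $w\equiv1$, $B=0$, and

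$$u(x_i)(\Delta_i-q_i)=M|u(x_i)|\Delta_i^2+O(|\Delta_i|^3).$$

Below, $c_0$ and $C_0$ denote constants that do not depend on $M$ or $\eta$. The constants in Lemma 3 and in the bound on $\|\zeta\|_\lambda$ are of this kind. Hence $\|\Delta\|_\lambda\le C_0\omega$ on the event of Lemma 4, for large $n$.

Fix a regular design. The functions $F(\cdot|x_i)$ are $3$-Lipschitz, so Lemmas 2 and 3(d) give $E_x|I|/n\le C_0\omega^2$. By (8), (9) and (12),

$$\langle E_x\Delta,u\rangle_\lambda\ge\frac Mn\sum_i|u(x_i)|V_i-C_0\omega^2-o(\omega^2),\tag{14}$$

where $V_i=E_x\xi(x_i)^2=\nu|k_i|_2^2/n\le C_0\omega^2$.

Let $S=n^{-1}\sum_ik_i\otimes k_i$ on $(\mathcal H,\langle\cdot,\cdot\rangle_\lambda)$. Then $n^{-1}\sum_iV_i=\nu\operatorname{tr}(S^2)/n$. On the span of the first $\lceil D\rceil$ eigenfunctions of $\mathcal L$ we have $\|v\|^2\ge c_0\lambda\|v\|_{\mathcal H}^2$. On this span, therefore,

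$$\langle Sv,v\rangle_\lambda=|v|_2^2\ge\|v\|^2-\kappa\|v\|_*^2\ge c_0\|v\|_\lambda^2.$$

So $S$ has at least $D$ eigenvalues of size at least $c_0$, and $n^{-1}\sum_iV_i\ge c_0\omega^2$.

Points with $K(x_i,x_i)=0$ have $V_i=0$. Choose $u_0>0$ so that $\rho_X\{K(x,x)>0,\ |u(x)|<u_0\}\le c_0/(4C_0)$. Outside a set of designs of probability $e^{-cn}$, the fraction of design points in this set is at most $c_0/(2C_0)$. Then

$$\frac1n\sum_i|u(x_i)|V_i\ge u_0c_0\omega^2/2.$$

Fix $M$ so large that the right side of (14) is at least $\omega^2$ for large $n$.

By (11), $\|E_x\Delta\|_\lambda\le C\omega^2$. Hence $\langle E_x\Delta,u\rangle_\lambda$ differs from $\int uE_x\Delta\,d\rho_X$ by at most $C(\kappa+\sqrt\lambda)\omega^2=o(\omega^2)$. Averaging over the design gives $\int uE\bar f\,d\rho_X\ge\omega^2/2$, which proves the first claim.

The stated conditions on $\lambda$ and $m$ imply (2) and $D/n\asymp m\delta_N^2$. Theorem 1 also gives $E\|\bar f-E\bar f\|^2\le C\delta_N^2$ and $\|E\widehat f\|\le C\delta_N^2$. The other two claims follow. $\square$

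Finally, the second term in Theorem 2(i) cannot be removed by any other deterministic choice of $\lambda$, even one that depends on the true distribution.

**Theorem 4** *Fix $\tau,\alpha,r$. For every $n\ge1$ there are a kernel and a distribution, satisfying (A1)–(A3) with constants independent of $n$, such that for all $m\ge1$ and all $\lambda>0$,*

$$\|E\bar f-f_0\|\ge cn^{-\beta/(\beta+2)}.$$

**Proof of Theorem 4.** Let $x$ be uniform on $[0,1]$, divided into $d=\lfloor n^{2/(\beta+2)}\rfloor$ equal bins. Let $K(x,x')=d^{1-\alpha}$ if $x$ and $x'$ share a bin, and $K(x,x')=0$ otherwise. Then $\|f\|_{\mathcal H}^2=d^\alpha\|f\|^2$ and $\|f\|_\infty\le\sqrt d\|f\|$, so (A2) holds.

Put $\bar n=n/d$, $\vartheta=2/\bar n$ and $f_0\equiv-\vartheta$. Then $\|g\|_{\mathcal H}=d^{\beta/2}\vartheta\le2$. Let $e$ be independent of $x$, with density $\gamma_M$.

Consider a bin containing $n_1$ points, and write $\Delta$ for the value of $\widehat f_1-f_0$ on it. With $\Lambda=2n\lambda d^{\alpha-1}$, condition (5) reads

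$$\sum_{i\in\text{bin}}a_i=\Lambda(\Delta-\vartheta).\tag{15}$$

This forces $\Delta\ge-\tau/2$, since otherwise every $a_i$ equals $\tau$ while the right side is negative. Thus $\chi(\Delta)\ge0$. Almost surely at most one point of the bin is interpolated. Summing (6) over the bin gives

$$(\Lambda+n_1)E_x\Delta\ge\Lambda\vartheta+n_1E_x\chi(\Delta)-1.\tag{16}$$

Suppose $\bar n/2\le n_1\le2\bar n$. If $\Lambda\ge\bar n$, the right side of (16) is at least $\Lambda/\bar n$, and so $E_x\Delta\ge1/(3\bar n)$.

If $\Lambda<\bar n$, put $t=n_1^{-1/2}$. By (15), $\Delta>t$ whenever $\sum_{i\in\text{bin}}(\tau-\mathbf 1\{e_i\le t\})>2\sqrt{n_1}$. This sum has mean at least $-\sqrt{n_1}$ and variance $(\nu+o(1))n_1$. By the central limit theorem, the event has probability at least $p_0=\frac12P(N(0,\nu)>3)$ for large $n$. Take $M=2/p_0$. Then $n_1E_x\chi(\Delta)\ge2$, and again $E_x\Delta\ge1/(3\bar n)$.

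The other values of $n_1$ have probability at most $2e^{-\bar n/8}$, and $\Delta\ge-1$ always. Hence $E\Delta\ge1/(4\bar n)$ on every bin for $n\ge n_0$, where $n_0$ does not depend on $\lambda$. This proves the claim for $n\ge n_0$.

For $n<n_0$, take $d=1$ and a constant $\vartheta$ with $((1-\tau)/2)^{n_0}(\vartheta-1)\ge2$. Choose $\gamma_M$ with mass $(1-\tau)/2$ above $\vartheta$. If all errors exceed $\vartheta$, then (15) gives $\Delta\ge\vartheta$, so $\chi(\Delta)\ge\vartheta-1$. Thus $E\chi(\Delta)\ge2$, and (16) gives $E\Delta\ge1$. $\square$

**Remark 2** *Together with the minimax lower bound $\delta_N$, Theorems 2 and 4 determine the worst-case risk of the optimally tuned average over all models satisfying (A1)–(A3), with suitable fixed constants. For every $m$, it has order $N^{-\beta/(\beta+1)}+(N/m)^{-2\beta/(\beta+2)}$.*

## 3 Some numerical illustrations

Table 1 evaluates the exponents; no simulation is involved. The values $\alpha=2$ and $\alpha=4$ correspond to the Sobolev spaces of first and second order on $[0,1]$. The entry "none" means that the exponent in (1) is negative.

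Table 1: Exponent $a$ such that the optimal rate is guaranteed for $m\lesssim N^a$.

| $\alpha$ | $r$ | Condition (1) | Theorem 2 (sharp) |
|---|---|---|---|
| 3/2 | 0 | 0 | 3/10 |
| 3/2 | 1/2 | none | 3/8 |
| 2 | 0 | 0 | 1/3 |
| 2 | 1/2 | none | 2/5 |
| 4 | 0 | 0 | 2/5 |
| 4 | 1/4 | 19/112 | 3/7 |
| 4 | 1/2 | 5/36 | 4/9 |

The sharp exponent always lies between $1/4$ and $1/2$. In particular, polynomially many machines can be used when $f_0$ is only known to belong to $\mathcal H$.

## 4 Conclusion

Beyond its regularization bias, a local kernel quantile estimator has a worst-case bias of order $D/n$. Averaging is therefore rate-optimal up to $m\asymp\sqrt{N/D}\asymp N^{\beta/(2\beta+2)}$ machines, and no further in general.

The lower bounds concern the plain average and do not restrict other distributed methods. Theorem 3 treats a fixed kernel with $\lambda$ in the range (2), while Theorem 4 treats every $\lambda$ with a kernel depending on $n$. We have not proved a lower bound covering every fixed kernel and every $\lambda$ at once, and we have not addressed the data-driven choice of $\lambda$.

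## Appendix: Proof of Lemmas

**Proof of Lemma 1.** Fix $\pi\in\{-1,0,1\}^n$ and let $J=\{i:\pi_i=0\}$. For each $i\notin J$, replace the $i$-th loss in (4) by the linear function $-(\tau-\mathbf 1\{\pi_i=-1\})v(x_i)$. The new objective is strongly convex, and its minimizer $v_\pi$ is a continuous function of $e_J=(e_i)_{i\in J}$ alone.

Near any $v$ whose residual signs are $\pi$, the two objectives differ by a constant. By convexity, such a $v$ minimizes one if and only if it minimizes the other. Hence

$$\{\sigma=\pi\}=\{v_\pi(x_i)=e_i\text{ for all }i\in J\}\cap\bigcap_{i\notin J}\{\pi_i(e_i-v_\pi(x_i))>0\}.$$

On this event $\Delta=v_\pi$, so $\Delta$ and $e_J$ determine each other. Given $e_J$, the event restricts each remaining error to its own half-line. These errors therefore stay independent, with their original laws restricted to the half-lines. Applying the continuous functions $F(\cdot|x_i)$ gives the stated laws. $\square$

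**Proof of Lemma 2.** Let $W(p)=p(1-p)(p-\tau)$. Then $\int_0^1W'=0$ and $|W'|\le1$ on $[0,1]$. Put $Z_i=E_x[W'(U_i)\mid\mathcal G]$. The $U_i$ are independent both with and without conditioning on $\mathcal G$, so

$$E_x\prod_{i\in A}(1+\theta Z_i)=E_x\prod_{i\in A}(1+\theta W'(U_i))=1.$$

Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, it suffices to show that $Z_i-\theta Z_i^2\ge Y_i$.

If $i\in I$, then $e_i=\Delta_i$, so $\epsilon_iq_i\ge0$. Also $Z_i^2\le1$ and

$$Z_i=W'(p_i)=\nu+2(1-2\tau)q_i-3q_i^2\ge2\theta-(3+2/\nu)q_i^2.$$

This gives the required inequality.

If $i\notin I$, then $Z_i$ equals $-W(p_i)/(1-p_i)$ when $\sigma_i=1$, and $W(p_i)/p_i$ when $\sigma_i=-1$. In both cases $Z_i=-z_iq_i=-(a_i+q_i)q_i$, so $Z_i^2\le q_i^2$. Moreover,

$$(\epsilon_i-a_i)q_i=(\mathbf 1\{e_i\le\Delta_i\}-\mathbf 1\{e_i\le0\})q_i\ge0.$$

Hence $Z_i-\theta Z_i^2\ge-\epsilon_iq_i-2q_i^2\ge Y_i$. The last assertion of the lemma is Jensen's inequality with $A=\{i\}$. $\square$

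**Proof of Lemma 3.** We use the following Bernstein inequality (Fischer and Steinwart, 2020, Appendix A). Let $X_i$ be i.i.d. self-adjoint Hilbert–Schmidt operators with $\|X_i\|_{\rm op}\le L$ and $EX_i^2\preceq V$, where $V$ is trace class. Put $\Gamma=\log(2e\operatorname{tr}V/\|V\|_{\rm op})$. For $s\ge1$, with probability at least $1-2e^{-s}$,

$$\Big\|\frac1n\sum_iX_i-EX_1\Big\|_{\rm op}\le\frac{4sL\Gamma}{3n}+\sqrt{\frac{2s\|V\|_{\rm op}\Gamma}n}.$$

On $(\mathcal H,\langle\cdot,\cdot\rangle_*)$, let $X_i$ be the operator with quadratic form $w_iv(x_i)^2$. By (7), its norm and trace are at most $L=CD$. Also $EX_i\preceq\mathrm{Id}$. Take $V=L(EX_1+\Pi)$, where $\Pi$ is a rank-one orthogonal projection. Then $L\le\|V\|_{\rm op}\le2L$ and $\Gamma\le C\ell$. The choice $s=\ell^2$ proves regularity.

For a regular design, $\|v\|_*\le2\|v\|_\mu$. Part (a) follows from this, (7) and $|v|_4^2\le|v|_\infty|v|_2$. Part (b) follows from (a) and (7) by duality.

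In (c), the norm has mean at most $C\sqrt{D|A|}/n$. By (b), it is a convex, $Cn^{-1/2}$-Lipschitz function of $(t_i)$. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). This proves (c).

For (d), let $\varsigma_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that $E\sup_t|\sum_i\varsigma_i\varphi_i(t_i)|\le2LE\sup_t|\sum_i\varsigma_it_i|$ over any bounded set of vectors $t$. After symmetrization, apply it conditionally to the functions $\epsilon_i\varphi_i$. This bounds the left side of (d) by $4L\varrho\,E\|n^{-1}\sum_i\varsigma_ik_i\|_\mu\le CL\varrho\,\omega$. $\square$

**Proof of Lemma 4.** In the first three steps $\mu\ge\lambda$ is fixed, and the constants do not depend on it.

*Step 1: the term $\zeta$.* Since $k_i(x_j)=k_j(x_i)$ and $|k_j|_2^2\le CD$, Hoeffding's lemma gives $E_xe^{t\zeta_0(x_j)}\le e^{Ct^2\omega^2}$ for all real $t$. Integrating the tail bound in Lemma 3(c) gives $E_x\exp(cn\|\zeta_0\|_\mu^2)\le2e^D$. By the conditional Jensen inequality, both bounds hold for $\zeta$ as well. Hence $E_x|\zeta|_4^4\le C\omega^4$. Since $D\ge\ell^2$, we also have, with probability at least $1-Cne^{-\ell^2}$,

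$$\|\zeta\|_\mu\le C\omega,\qquad|\zeta|_\infty\le C\ell\omega.\tag{17}$$

*Step 2: covering the level sets.* We use the perceptron argument of Zhang (2002). Choose $L=CD\ge1$ with $\|k_i\|_\mu^2\le L$ for all $i$, and let $t\in\{1,2,4,\dots\}$ with $t\le\sqrt L$.

Given $u$ with $\|u\|_\mu\le1$, start from $v=0$. While $|(u-v)(x_i)|>t$ for some $i$, add $\operatorname{sign}((u-v)(x_i))(t/L)k_i$ to $v$. Each step lowers $\|u-v\|_\mu^2$ by at least $t^2/L$. The procedure thus stops within $L/t^2$ steps, at one of at most $(2n+1)^{L/t^2}$ functions. For the final $v$, the set $A=\{i:|v(x_i)|\ge2t\}$ satisfies

$$\{i:|u(x_i)|\ge3t\}\subset A\subset\{i:|u(x_i)|\ge t\}.$$

In particular, $|A|\le Cn/t^2$. Let $\mathcal A_t$ be the family of all sets obtained in this way, and add $\{1,\dots,n\}$ to $\mathcal A_1$. These families do not depend on the errors, and $\log|\mathcal A_t|\le\ell^2L/t^2$.

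*Step 3: the interpolated points.* Fix $A$ and $s>0$. Apply Markov's inequality in Lemma 2, use $|q_i-w_i\Delta_i|\le C\Delta_i^2$, and bound $n^{-1}\sum_{i\in A}\epsilon_iw_ik_i$ by Lemma 3(c). With probability at least $1-2e^{-s}$,

$$\frac{|I\cap A|}n\le C\bigg[\frac sn+\Big(\frac{\sqrt{D|A|}}n+\sqrt{\frac sn}\Big)\|\Delta\|_\mu+\sqrt{\frac{|A|}n}\,|\Delta|_4^2\bigg].$$

Take $s=2\ell^2L/t^2$ and a union bound. With probability at least $1-C\ell e^{-\ell^2}$, for all $t$ and all $A\in\mathcal A_t$,

$$t\,|I\cap A|/n\le C\big(\ell^2\omega^2+\ell\omega\|\Delta\|_\mu+|\Delta|_4^2\big).$$

If $\|u\|_\mu\le1$, then $|u(x_i)|\le3+\sum_t3t\,\mathbf 1\{|u(x_i)|\ge3t\}$, where the sum runs over the $O(\ell)$ levels. By the definition of $R$,

$$\|R\|_\mu\le C|\Delta|_4^2+\sup_{\|u\|_\mu\le1}\frac1n\sum_{i\in I}|u(x_i)|\le C\ell\big(\ell^2\omega^2+\ell\omega\|\Delta\|_\mu+|\Delta|_4^2\big).$$

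Under (17), $\|\Delta\|_\mu\le C(B+\omega)+\|R\|_\mu$. Since $\ell^2\omega\to0$, the term in $\|R\|_\mu$ can be absorbed, giving

$$\|R\|_\mu\le C\ell^3(\omega^2+B^2)+C\ell|\Delta|_4^2.\tag{18}$$

Insert this into $|\Delta|_4\le|\zeta|_\infty+CD^{1/4}(B+\|R\|_\mu)$ and use (3). We obtain

$$|\Delta|_4\le\varrho+C\ell D^{1/4}|\Delta|_4^2,\qquad \varrho:=C(\ell\omega+D^{1/4}B).$$

By (3), $\ell D^{1/4}\varrho\to0$. For large $n$, therefore,

$$|\Delta^\mu|_4\le3\varrho\quad\Longrightarrow\quad|\Delta^\mu|_4\le2\varrho.\tag{19}$$

*Step 4: continuity in $\mu$.* Subtract the conditions (5) for $\mu$ and $\mu'$, with $v=\Delta^\mu-\Delta^{\mu'}$. Monotonicity of subgradients gives $\langle\mu\Delta^\mu-\mu'\Delta^{\mu'},v\rangle_{\mathcal H}\le0$. Together with $\|\Delta^{\mu'}\|_{\mathcal H}\le C/\mu'$, this yields

$$\|\Delta^\mu-\Delta^{\mu'}\|_{\mathcal H}\le\frac{|\mu-\mu'|}{\mu}\|\Delta^{\mu'}\|_{\mathcal H}\le C\Big|\frac1\mu-\frac1{\mu'}\Big|.$$

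Let $Q=\lceil n/\lambda\rceil\le2n^{1+\alpha}$ and $\mu_j=\lambda Q/j$ for $j=1,\dots,Q$. With probability at least $1-n^Ce^{-\ell^2}$, statements (17)–(19) hold at every $\mu_j$. Both $|\Delta^{\mu_1}|_4$ and each increment $|\Delta^{\mu_{j+1}}-\Delta^{\mu_j}|_4$ are at most $C/n\le\varrho$. Induction using (19) gives $|\Delta^{\mu_j}|_4\le2\varrho$ for all $j$. At $\mu_Q=\lambda$, inequality (18) then gives $\|R\|_\lambda\le C\ell^3(\omega^2+\sqrt DB^2)$. $\square$
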